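\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{A Threshold Criterion for Repeated Infrastructure Investments under Diffusion Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm invests repeatedly in capital with a fixed lifetime and lead time. Dahlgren and Leung showed that price thresholds are optimal if the price is a geometric Brownian motion and a certain transform of the reward is convex. We let the price be a diffusion on $(0,\infty)$ with locally Lipschitz coefficients and natural boundaries. The cash flow, net of the levelized investment cost, is continuous and nondecreasing, takes both signs, and satisfies growth conditions. For a given net cash flow, we prove that the investment regions are half-lines for all lifetimes, lead times and numbers of investments if and only if its ratio to the increasing fundamental solution is unimodal and, beyond the mode, concave in the associated natural scale. The thresholds then decrease strictly with the number of investments. For a plant that can suspend production, this removes the lower bound on the investment cost required in the earlier work. It also gives threshold rules under exponential Ornstein--Uhlenbeck prices.
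\end{abstract}

\noindent\textbf{Keywords:} optimal multiple stopping, real option, lead time, mean reversion, total positivity

\section{Introduction}

The owner of short-lived equipment must decide many times whether to renew it at once or to wait for a better price. \citet{DL} formulate this as an optimal multiple stopping problem. An investment earns a cash flow for $T$ years after a lead time $\nu$, and successive investments are at least $T$ years apart. Let $\psi$ be the net present value of one investment. Their Theorem~1 assumes that the price is a geometric Brownian motion (GBM), with increasing fundamental solution $x^\gamma$, and that
\[
\Lambda_0\psi(x)=\gamma\psi(x)-x\psi'(x)
\]
is convex beyond the break-even price and eventually increasing. It concludes that a firm with $k$ opportunities left invests above a threshold $x_k^*$, which decreases strictly in $k$.

That theorem leaves three questions open. First, its hypothesis is verified for the authors' own plant only when the investment cost is large enough, and we show below that it fails for small costs. Second, its proof uses the scale invariance of GBM, and the authors single out mean reversion as a harder case. Third, it does not say when threshold rules fail.

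Our main result, Theorem~\ref{main}, addresses all three. For a diffusion with natural boundaries and a nondecreasing net cash flow, it gives a condition that is necessary and sufficient for the investment regions to be half-lines for all $T$, $\nu$ and $k$. The condition involves only the net cash flow and the two fundamental solutions. The proof uses the fact that the waiting time between investments equals the time during which cash is earned. Because of this, the problem reduces to a recursion on cash flows, and we show that the recursion preserves a single-crossing property of their integrals.

The reduction of multiple stopping to a sequence of single stopping problems is well known; see \citet{CT} and, for linear diffusions, \citet{CD}. The shape of the stopping regions is a separate matter. \citet{LYZ} obtain thresholds for call payoffs in a class of L\'evy models, and \citet{CL} treat exponentially distributed waiting times. The closest general result is that of \citet{LZ}, for L\'evy processes and rewards that are expectations of a nondecreasing function of the running maximum. Under GBM their condition says that $\Lambda_0\psi$ is nondecreasing, which also fails for the plant above when the cost is small. On a finite horizon, \citet{AnoA} obtains a single boundary for the Black--Scholes put, and \citet{AnoB} treats It\^o diffusions under a single-crossing assumption at each exercise level. For a single stopping time, exact threshold criteria are known; see \citet{AS} for diffusions and \citet{LY} for random walks and L\'evy processes. Section~\ref{sec:fail} shows that a threshold rule for one investment does not guarantee threshold rules for several.

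Section~\ref{sec:form} sets up the model and Section~\ref{sec:res} states the results. Section~\ref{sec:app} applies them to specific plants and price processes, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

The output price solves
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t
\]
on $(0,\infty)$, where $\mu$ and $\sigma>0$ are locally Lipschitz. Both endpoints are natural in Feller's classification. Let $L$ be the generator, $S'$ the scale density, and $m(dx)=2\,dx/(\sigma^2S')$ the speed measure. For a discount rate $r>0$, write
\[
Q_tu(x)=e^{-rt}\E_x u(X_t),\qquad Ru=\int_0^\infty Q_tu\,dt .
\]
Let $F$ and $G$ be the increasing and decreasing positive solutions of $Lu=ru$, normalized by $F'G-FG'=S'$. Then $F(0+)=G(\infty)=0$ and $F(\infty)=G(0+)=\infty$. The function
\[
\xi=-G/F
\]
increases from $-\infty$ to $0$, and $\xi'=S'/F^2$. We call a function \emph{$\xi$-concave} if it is concave in the variable $\xi$.

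We use four published facts. The first two are in \citet[Chapter~II]{BS}.
\begin{enumerate}
\item[(D1)] The hitting time $H_y$ of $y$ satisfies $\E_xe^{-rH_y}=\min\{F(x)/F(y),\,G(x)/G(y)\}$. For Borel $u\ge0$, we have $Ru(x)=\int F(x\wedge y)G(x\vee y)u(y)\,m(dy)$.
\item[(D2)] $X$ has a continuous, strictly positive, symmetric transition density $p_t(x,y)$ with respect to $m$.
\item[(D3)] $\det[p_t(x_i,y_j)]\ge0$ whenever $x_1<\dots<x_n$ and $y_1<\dots<y_n$ \citep{KM}. Consequently $Q_t$ preserves monotonicity. Moreover, if $u$ is bounded and continuous with finitely many sign changes, then $Q_tu$ has no more sign changes than $u$, and if it has equally many, its signs occur in the same order \citep[Chapter~1, Theorem~3.1]{Karlin}.
\item[(D4)] $Q_tF=F$ and $Q_tG=G$, since neither endpoint is an entrance boundary \citep{UZ}.
\end{enumerate}

Let $\B$ be the set of Borel functions $u$ with $|u|\le C(1+F)$ for some constant $C$. By (D4), $Q_t$ maps $\B$ into itself and preserves the property $u=o(F)$ at infinity. Fatou's lemma, applied to $C(1+F)\pm u$, gives two further facts for $u\in\B$. The function $Q_tu$ is continuous for $t>0$, and $Q_tu(x)\to u(x)$ as $t\downarrow0$ at every continuity point $x$ of $u$.

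An investment costs $I$ and yields the cash flow $f(X_t)$ from time $\nu\ge0$ to time $\nu+T$. Define the levelized cost $\iota$ and the \emph{net cash flow} $g$ by
\begin{equation}\label{level}
I=\iota\int_\nu^{\nu+T}e^{-rt}\,dt,\qquad g=f-\iota .
\end{equation}
With the abbreviations $Q=Q_T$, $K=\int_0^TQ_t\,dt$ and $\pi=Q_\nu g$, the net present value is
\[
\psi=-I+\int_\nu^{\nu+T}Q_tf\,dt=K\pi .
\]

\medskip\noindent\textbf{Standing assumption.} The function $g$ is continuous, nondecreasing and bounded below, and it takes both signs. Also $g=o(F)$ at infinity and $R|g|<\infty$.
\medskip

The functions $\pi$ and $\psi$ inherit all these properties. To see that they take both signs, note that $\varepsilon-CG\le g\le-\varepsilon+CF$ for some $\varepsilon,C>0$, and apply (D4).

For $k\in\{1,2,\dots,\infty\}$, the value of $k$ investment opportunities is
\[
v^{(k)}(x)=\sup\,\E_x\sum_{i=1}^ke^{-r\tau_i}\psi(X_{\tau_i}).
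\]
The supremum is over stopping times with $\tau_{i+1}\ge\tau_i+T$, and a term with $\tau_i=\infty$ is zero. By the strong Markov property,
\begin{equation}\label{flow}
\E_x\sum_ie^{-r\tau_i}\psi(X_{\tau_i})=\E_x\sum_i\int_{\tau_i}^{\tau_i+T}e^{-rt}\pi(X_t)\,dt\le R\pi^+(x).
\end{equation}
For finite $k$, put $v^{(0)}=0$ and
\[
\psi^{(k)}=\psi+Qv^{(k-1)},\qquad \Gamma_k=\{x:v^{(k)}(x)=\psi^{(k)}(x)\}.
\]
We call $\Gamma_k$ the \emph{investment region}. By a \emph{half-line} we mean a set $[a,\infty)$ with $0<a<\infty$. The following reduction is standard \citep{CD}. Appendix~\ref{appA} gives a proof under our assumptions.

\begin{prop}\label{dp}
For finite $k$, we have $v^{(k)}(x)=\sup_\tau\E_xe^{-r\tau}\psi^{(k)}(X_\tau)$. With $j$ opportunities left, it is optimal to invest at the first admissible time at which $X\in\Gamma_j$.
\end{prop}

\section{Analytical Results}\label{sec:res}

We work with the operators
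\[
\Lambda w=-\frac{d}{d\xi}\Big(\frac wF\Big)=\frac{F'w-Fw'}{S'},\qquad Au(x)=\int_0^xuF\,dm .
\]
The integral converges for $u\in\B$, because $G\cdot A1\le R1=1/r$. Under GBM, $F$ and $G$ are multiples of $x^\gamma$ and $x^{-\beta}$ with $\gamma,\beta>0$, and $\Lambda$ is a positive multiple of $x^\beta\Lambda_0$.

\subsection{Optimal Single Stopping Problem}

We need the following form of the concave-majorant method of \citet{DK}.

\begin{lem}\label{single}
Let $u$ be continuous and positive somewhere, and let $u/F$ be bounded above and tend to $0$ at infinity. Let $W$ be the smallest nonnegative $\xi$-concave majorant of $u/F$, and put $V=FW$.
\begin{enumerate}
\item[(a)] $W$ is positive, bounded, continuous and nonincreasing, and $W(\infty)=0$. The process $e^{-rt}V(X_t)$ is a supermartingale. Moreover $V(x)=\sup_\tau\E_xe^{-r\tau}u(X_\tau)$, and the entry time of $\{V=u\}$ is optimal.
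\item[(b)] $\{V=u\}=[a,\infty)$ if and only if $a$ is the smallest maximizer of $u/F$ and $u/F$ is $\xi$-concave on $[a,\infty)$. In that case $W(x)=(u/F)(x\vee a)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A nonnegative concave function on $(-\infty,0)$ is continuous and nonincreasing, and it is positive unless it vanishes identically. The constant $\sup(u/F)$ is a majorant of $u/F$. So is $\varepsilon-b\xi$, for any $\varepsilon>0$ and large $b$. This gives the properties of $W$.

The supporting lines of $W$ show that $V$ is an infimum of functions $b_1F+b_2G$ with $b_1,b_2\ge0$. Hence $Q_tV\le V$, and $V$ bounds the payoff of every stopping time.

On each component of $\{V>u\}$, the function $W$ is affine in $\xi$, since otherwise a short chord would lower it. Thus $V=b_1F+b_2G$ there. We have $b_2=0$ if the component extends to $0$, and $b_1=0$ if it extends to $\infty$. In particular it cannot do both. Optional stopping and (D1) now show that the entry time attains $V$.

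(b) If $\{V=u\}=[a,\infty)$, then $W$ is constant on $(0,a]$ and exceeds $u/F$ on $(0,a)$, which gives both conditions. Conversely, under these conditions $(u/F)(x\vee a)$ is a nonnegative $\xi$-concave majorant of $u/F$, and every nonincreasing majorant dominates it.
\end{proof}

\subsection{Optimal Multiple Stopping Problem}

The criterion is the following condition on the net cash flow.
\begin{enumerate}
\item[(U)] There is $a\in(0,\infty)$ such that $g/F$ is nondecreasing on $(0,a]$, and is nonincreasing and $\xi$-concave on $[a,\infty)$.
\end{enumerate}
Where $g$ is twice continuously differentiable, $\xi$-concavity of $g/F$ means $Lg\le rg$. No curvature condition is imposed below $a$.

\begin{thm}\label{main}
Fix $X$, $r$ and $g$ as in Section~\ref{sec:form}. The following are equivalent.
\begin{enumerate}
\item[(i)] $g$ satisfies (U).
\item[(ii)] For every $T>0$, $\nu\ge0$ and finite $k\ge1$, the region $\Gamma_k$ is a half-line $[x_k^*,\infty)$.
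\item[(iii)] There is a sequence $T_n\downarrow0$ such that, for $T=T_n$ and $\nu=0$, every $\Gamma_k$ is a half-line.
\end{enumerate}
When they hold, for every $T$ and $\nu$ we have
\begin{equation}\label{value}
v^{(k)}(x)=\psi^{(k)}(x\vee x_k^*)\Big[1\wedge\frac{F(x)}{F(x_k^*)}\Big].
\end{equation}
Moreover, the thresholds $x_k^*$ are strictly decreasing and satisfy $\psi(x_k^*)>0$. The functions $v^{(k)}$ are continuous, strictly increasing in $k$, and bounded on bounded sets uniformly in $k$.
\end{thm}

The proof is in Appendix~\ref{appB}.

\begin{rem}
For given data $(f,I,T,\nu)$, one computes $\iota$ from \eqref{level} and checks (U) for $f-\iota$. In (ii) and (iii) it is $\iota$ that stays fixed as $T$ and $\nu$ vary. By (iii), any hypothesis that yields half-lines for arbitrarily short lifetimes at zero lead time implies (U). This applies in particular to those of \citet{DL} and \citet{LZ}. At one isolated lifetime we claim only that (U) is sufficient. The earlier theorems remain of separate use there, and they also allow rewards that do not come from a nondecreasing cash flow.
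\end{rem}

For a fixed lifetime there is an exact recursive test, which also computes the solution. Put $e_0=\pi$ and $x_0^*=\infty$. As long as $\Gamma_j=[x_j^*,\infty)$, define
\begin{equation}\label{rec}
e_j=\pi\one_{(0,x_j^*)}+(Qe_{j-1})\one_{[x_j^*,\infty)}\in\B .
\end{equation}

\begin{prop}\label{test}
Fix $T$, $\nu$ and $k\ge1$, and suppose that $\Gamma_j=[x_j^*,\infty)$ for $1\le j<k$.
\begin{enumerate}
\item[(a)] We have $\psi^{(k)}=v^{(k-1)}+Ke_{k-1}$ and $\Lambda\psi^{(k)}=A(\pi-Qe_{k-1})$. The function $\psi^{(k)}/F$ has a smallest maximizer $x_k^*\in(0,x_{k-1}^*)$, and
\begin{equation}\label{foc}
A(\pi-Qe_{k-1})(x_k^*)=0 .
\end{equation}
\item[(b)] $\Gamma_k$ is a half-line if and only if $Qe_{k-1}\le\pi$ on $[x_k^*,\infty)$.
\item[(c)] In that case $\Gamma_k=[x_k^*,\infty)$, formula \eqref{value} holds, and
\[
v^{(k)}=R(\pi-e_k)>v^{(k-1)},\qquad \pi(0+)\le e_k\le e_{k-1},\qquad \psi(x_k^*)>0 .
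\]
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{appA}. Resolvent representations of multiple stopping values were used by \citet{CL}. The ordering of thresholds through the excessivity of $v^{(k)}-v^{(k-1)}$ appears in \citet{LYZ}.

We finally pass to infinitely many opportunities.

\begin{prop}\label{inf}
Assume (U). Then $x_\infty^*=\lim_k x_k^*$ is positive, and $v^{(k)}\to v^{(\infty)}$ uniformly on bounded sets. For $k=\infty$, it is optimal to invest whenever this is admissible and $X\ge x_\infty^*$.
\end{prop}

\begin{proof}
The limit is positive because $\psi(x_k^*)>0$, while $\psi<0$ near $0$. By \eqref{flow},
\[
0\le v^{(\infty)}-v^{(k)}\le\varepsilon_k:=\int_{kT}^\infty Q_t\pi^+\,dt .
\]
The functions $\varepsilon_k$ are nondecreasing in $x$ and tend to $0$, which gives the convergence.

It follows that $v^{(\infty)}/F$ is continuous, nonincreasing, and constant on $(0,x_\infty^*]$. By monotone convergence, $v^{(\infty)}=\psi+Qv^{(\infty)}$ on $(x_\infty^*,\infty)$, and by continuity this holds at $x_\infty^*$ too. For the stated rule $(\tau_i)$, the strong Markov property and (D1) therefore give
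\[
v^{(\infty)}(x)=\E_x\sum_{i=1}^ne^{-r\tau_i}\psi(X_{\tau_i})+\E_xe^{-r(\tau_n+T)}v^{(\infty)}(X_{\tau_n+T}).
\]
Since $v^{(\infty)}\le R\pi^+$ and $\tau_n+T\ge nT$, the last term lies in $[0,\varepsilon_n(x)]$. Let $n\to\infty$.
\end{proof}

\section{Application to Infrastructure Investments}\label{sec:app}

Since $g$ and $F$ are nondecreasing, $g/F$ is nondecreasing on $\{g\le0\}$. So (U) needs to be checked only where $g>0$.

\subsection{Operational Flexibility}

A plant with operating cost $c$ that can suspend production earns $f(x)=(x-c)^+$.

\begin{cor}\label{call}
Suppose that $x=o(F(x))$ at infinity, that $\int_0^\infty e^{-rt}\E_xX_t\,dt<\infty$, and that $(rx-\mu(x))^+$ is nondecreasing. Then, for $f(x)=(x-c)^+$, the conclusions of Theorem~\ref{main} and Proposition~\ref{inf} hold for all $c\ge0$, $I>0$, $T>0$ and $\nu\ge0$. This covers
\begin{enumerate}
\item[(a)] GBM with drift rate $\alpha<r$;
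\item[(b)] the exponential Ornstein--Uhlenbeck model $d\log X_t=\kappa(\theta-\log X_t)\,dt+\sigma\,dB_t$, for all $\kappa,\sigma>0$ and $\theta\in\mathbb R$.
\end{enumerate}
\end{cor}

\begin{proof}
The standing assumption holds. Put $s=c+\iota>0$. On $(s,\infty)$ we have $g(x)=x-s$, so $\Lambda g(s+)<0$ and
\[
d(\Lambda g)=(rg-Lg)F\,dm=(rx-\mu(x)-rs)F\,dm .
\]
Once $rx-\mu(x)-rs$ is nonnegative, it stays so. Also $\Lambda g$ is positive somewhere, because $g/F\to0$. Hence $\Lambda g$ is negative up to its first zero $a$ and nondecreasing afterwards. This is (U).

In case (a), $\gamma>1$, $\E_xX_t=xe^{\alpha t}$ and $rx-\mu(x)=(r-\alpha)x$.

In case (b), the endpoints are natural, $\E_xX_t$ is bounded in $t$, and
\[
rx-\mu(x)=x\,(r-\kappa\theta-\sigma^2/2+\kappa\log x)
\]
has a nondecreasing positive part. Finally, $L(x^2)$ is bounded above, so $e^{-rt}(X_t^2+C)$ is a supermartingale for large $C$. By (D1), $F(1)/F(y)\le(1+C)/(y^2+C)$ for $y>1$. Thus $y=o(F(y))$.
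\end{proof}

\begin{rem}
For $c>0$ and small $I$, case (a) lies outside the hypotheses of both \citet{DL} and \citet{LZ}. Indeed, $\psi_0=\psi+I$ does not depend on $I$, and it is positive, convex and $O(x^{\gamma+1})$ at $0$. Hence $\Lambda_0\psi_0=o(x)$ at $0$. Also $\psi_0/x^\gamma$ increases somewhere, so $\Lambda_0\psi_0$ is negative somewhere. A function with these two properties is neither convex nor nondecreasing on $(\varepsilon,\infty)$ for small $\varepsilon$. The same is then true of $\Lambda_0\psi=\Lambda_0\psi_0-\gamma I$, while the break-even price of $\psi$ tends to $0$ with $I$.
\end{rem}

\subsection{Cash Flows with Decreasing Elasticity}

Log-concavity is the known criterion for a single stopping time in L\'evy models \citep{LY}. Under GBM, log-concavity of the cash flow suffices for any number of investments.

\begin{cor}\label{lc}
Let $X$ be a GBM, let $f\ge0$ be such that $y\mapsto f(e^y)$ is log-concave, and let $I>0$. If $g=f-\iota$ satisfies the standing assumption, then it satisfies (U).
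\end{cor}

\begin{proof}
The map $t\mapsto\log(e^t-\iota)$ is increasing and concave, so $\log g(e^y)$ is concave where $g>0$. Hence $g(x)/x^\gamma$ is unimodal. Let $a$ be a maximizer. For each $z\ge a$ there is $\lambda\in[0,\gamma]$ with $g(x)\le g(z)(x/z)^\lambda$ for all $x$. The function $x^{\lambda-\gamma}$ is a positive multiple of $(-\xi)^{(\gamma-\lambda)/(\gamma+\beta)}$, so it is $\xi$-concave. On $[a,\infty)$, the ratio $g/F$ is therefore a minimum of $\xi$-concave functions.
\end{proof}

An example is a plant under a price cap, $f(x)=\min\{(x-c)^+,b\}$, with $0<\iota<b$. Here the convexity hypothesis of \citet{DL} fails for every such cost. Indeed, $\Lambda_0\psi$ is bounded, and it is nonpositive at the break-even price. Convexity would keep it nonpositive beyond that price, which is impossible because $\psi/x^\gamma$ is positive there and tends to $0$.

\subsection{Failure of Threshold Rules}\label{sec:fail}

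Let $X$ be a driftless GBM with variance rate $r$, so that $\gamma=2$. Consider a plant with two production blocks:
\[
f(x)=(x-\tfrac12)^++3(x-3)^+,\qquad\iota=\tfrac12,\qquad\nu=0 .
\]
At $x=2,3,5$, the ratio $g(x)/x^2$ equals $1/4$, $2/9$ and $2/5$. So (U) fails. By Theorem~\ref{main}, for every sufficiently small $T$ some $\Gamma_k$ is not a half-line, although $f$ is convex and nondecreasing.

Nevertheless, $\Gamma_1$ is a half-line for small $T$. The function $g$ is Lipschitz and $g\le C\min\{x,x^3\}$. Hence $\psi/(Tx^2)\to g/x^2$ locally uniformly as $T\downarrow0$, and $\psi/(Tx^2)\le C'\min\{1/x,x\}$ for $T\le1$. It follows that $x_1^*$ tends to $5$, the unique maximizer of $g/x^2$. Since $0\le g(x)-(4x-10)\le10\cdot\one_{(0,3)}(x)$, we have for all $x\ge4$
\[
g(x)-Qg(x)\ge6(1-e^{-rT})-10\,\mathbb P_4(X_T<3).
\]
The right side is positive for small $T$, and Proposition~\ref{test}(b) applies.

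\section{Conclusions}\label{sec:con}

For diffusion prices with natural boundaries and nondecreasing cash flows, condition (U) decides whether repeated investment follows threshold rules at all lifetimes and lead times. It holds for the flexible plant at every positive investment cost, under GBM with $\alpha<r$ and under exponential Ornstein--Uhlenbeck prices. The comparison of small-scale and large-scale capital in \citet{DL} can therefore be carried out under mean reversion, using the recursion \eqref{rec}. We have not treated prices with jumps, for which total positivity generally fails, or boundaries that are not natural.

\appendix

\section{Proofs of Propositions \ref{dp} and \ref{test}}\label{appA}

\begin{proof}[Proof of Proposition~\ref{dp}]
Put $V_0=0$, and let $V_k$ be the function $V$ of Lemma~\ref{single} for $u=\psi+QV_{k-1}$. The hypotheses of the lemma hold for $\psi$. They hold for each such $u$ by induction, since $0\le V_{k-1}\le CF$ and $V_{k-1}=o(F)$.

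For admissible $\tau_1,\dots,\tau_k$, put $Y_i=\E_xe^{-r\tau_i}V_{k-i+1}(X_{\tau_i})$ and $Y_{k+1}=0$. The strong Markov property and optional sampling give
\[
\E_xe^{-r\tau_i}\psi(X_{\tau_i})\le Y_i-\E_xe^{-r(\tau_i+T)}V_{k-i}(X_{\tau_i+T})\le Y_i-Y_{i+1}.
\]
The total payoff is thus at most $Y_1\le V_k(x)$. By Lemma~\ref{single}(a), all these inequalities are equalities for the successive entry times. Hence $v^{(k)}=V_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{test}]
By (D1) and Tonelli's theorem, every nonnegative $u\in\B$ satisfies
\begin{equation}\label{green}
\frac{Ru(x)}{F(x)}=-\int\xi(x\vee y)\,u(y)F(y)\,m(dy)=\int_x^\infty Au\,d\xi .
\end{equation}
So $\Lambda Ru=Au$ for any $u\in\B$ with $R|u|<\infty$. For bounded $u$ we have $Ku=R(u-Qu)$, and hence
\begin{equation}\label{LK}
\Lambda Ku=A(u-Qu).
\end{equation}
This extends to all $u\in\B$: integrate it over a compact interval, truncate $u$, and use dominated convergence.

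We argue by induction on $k$. We may assume that $v^{(k-1)}=R(\pi-e_{k-1})$ and $\pi(0+)\le e_{k-1}\le\pi$, both of which are trivial for $k=1$.

(a) The representation of $v^{(k-1)}$ gives $v^{(k-1)}-Qv^{(k-1)}=K(\pi-e_{k-1})$. Since $\psi=K\pi$, we obtain $\psi^{(k)}=v^{(k-1)}+Ke_{k-1}$. Then \eqref{green} and \eqref{LK} give $\Lambda\psi^{(k)}=A(\pi-Qe_{k-1})$.

As $\pi(0+)<0$, we have $Qe_{k-1}\ge e^{-rT}\pi(0+)>\pi$ near $0$. Thus $\psi^{(k)}/F$ is strictly increasing near $0$. It is positive somewhere and vanishes at infinity, so it has a smallest maximizer $x_k^*$. Equation \eqref{foc} is the first-order condition.

Let $k\ge2$. By induction $e_{k-1}\le e_{k-2}$, and the two differ on a set of positive measure because $v^{(k-1)}>v^{(k-2)}$. By (D2),
\begin{equation}\label{strict}
Qe_{k-1}<Qe_{k-2}\quad\text{everywhere.}
\end{equation}
Hence $\Lambda\psi^{(k)}>\Lambda\psi^{(k-1)}\ge0$ on $[x_{k-1}^*,\infty)$, and so $x_k^*<x_{k-1}^*$.

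(b) The function $\psi^{(k)}/F$ is $\xi$-concave on $[x_k^*,\infty)$ exactly when $A(\pi-Qe_{k-1})$ is nondecreasing there. Since $\pi-Qe_{k-1}$ is continuous, the claim follows from Lemma~\ref{single}(b).

(c) Lemma~\ref{single}(b) gives $\Gamma_k=[x_k^*,\infty)$ and \eqref{value}. Together with \eqref{foc}, this yields $\Lambda v^{(k)}=A(\pi-e_k)$. Since $\pi-e_k\ge0$ and $v^{(k)}/F$ vanishes at infinity, \eqref{green} shows that $v^{(k)}=R(\pi-e_k)$.

The bound $e_k\ge\pi(0+)$ follows from \eqref{rec}. On $(0,x_{k-1}^*)$ we have $e_k\le\pi=e_{k-1}$. For $k\ge2$, \eqref{strict} gives $e_k<e_{k-1}$ on $[x_{k-1}^*,\infty)$, so $v^{(k)}>v^{(k-1)}$. For $k=1$, this last inequality is in Lemma~\ref{single}(a). Finally, $v^{(k)}\ge Qv^{(k)}$, so
\begin{equation}\label{marg}
\psi=v^{(k)}-Qv^{(k-1)}\ge Q\big(v^{(k)}-v^{(k-1)}\big)>0\quad\text{on }\Gamma_k .
\end{equation}
In particular $\psi(x_k^*)>0$.
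\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

We first show that a lead time preserves (U).

\begin{lem}\label{lead}
If $g$ satisfies (U), then so does $\pi=Q_\nu g$. If $a$ is the point in (U) for $\pi$, then $Q\pi\le\pi$ on $[a,\infty)$.
\end{lem}

\begin{proof}
Let $b\ge0$. The function $g/F+b\xi$ is nondecreasing up to some point and $\xi$-concave after it, so it is quasi-concave. Equivalently, for every $\lambda\in\mathbb R$, the function $g-\lambda F-bG$ never takes the signs $+,-,+$ at three increasing points. By (D3), applied to truncations of this function, and by (D4), the same is true of $\pi-\lambda F-bG$. Hence $\pi/F+b\xi$ is quasi-concave for every $b\ge0$.

Taking $b=0$ shows that $\pi/F$ is nondecreasing up to a maximizer $a$ and nonincreasing after it. Let $a\le y<y'$. In the variable $\xi$, the chord of $\pi/F$ between $y$ and $y'$ has some slope $-b\le0$. Then $\pi/F+b\xi$ has equal values at $y$ and $y'$, and quasi-concavity puts $\pi/F$ above the chord. This proves (U) for $\pi$.

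The function $(\pi/F)(x\vee a)$ is nonnegative and $\xi$-concave. As in Lemma~\ref{single}, $V(x)=F(x)\,(\pi/F)(x\vee a)$ satisfies $QV\le V$. Also $\pi\le V$, with equality on $[a,\infty)$. This gives the last claim.
\end{proof}

A function $D$ on $[0,\infty)$ has an \emph{up-crossing} if $D(x)<0<D(x')$ for some $x<x'$. We set $Au(0)=0$. The kernel $n_x$ in the next proof is a dual in the sense of \citet{Sieg}. Its link with the determinants of Karlin and McGregor is in the spirit of \citet{AOW}.

\begin{lem}\label{cross}
Let $u\in\B$ and $d\in\mathbb R$. If $d+Au$ has no up-crossing, then neither has $d+AQu$.
\end{lem}

\begin{proof}
By (D4), $P(y,dz)=e^{-rT}p_T(y,z)F(z)\,m(dz)/F(y)$ is a probability kernel. By (D3), $\det[P(y_i,I_j)]\ge0$ for increasing points $y_i$ and disjoint intervals $I_j$ in increasing order.

Put $N(y,x)=P(y,(0,x])$. This is continuous in $y$, and the determinants of order two show that it is nonincreasing in $y$. It is at most $F(x)/F(y)$, so it tends to $0$ as $y\to\infty$. Thus there is a probability measure $n_x$ on $[0,\infty)$ with $n_x((y,\infty))=N(y,x)$ for all $y>0$. The symmetry of $p_T$ and Fubini's theorem give
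\[
AQu(x)=\int u(y)F(y)N(y,x)\,m(dy)=\int Au\,dn_x .
\]
The integrals converge absolutely because $AQ|u|(x)<\infty$. With $D=d+Au$, we therefore have $d+AQu(x)=n_x(D)$, where $n_x(D)=\int D\,dn_x$.

Fix $0<x<x'$. We claim that
\begin{equation}\label{tp2}
n_x(J)\,n_{x'}(J')\ge n_{x'}(J)\,n_x(J')
\end{equation}
whenever $J$ lies to the left of $J'$ and each has the form $[0,y']$ or $(y,y']$ with $0<y<y'$.

Take $I_1=(0,x]$, $I_2=(x,x']$ and $I_3=(x',\infty)$. Replacing the columns of $[P(y_i,I_j)]$ by their partial sums turns its $i$th row into $(N(y_i,x),N(y_i,x'),1)$. Subtracting consecutive rows then shows that its determinant is the left side of \eqref{tp2} minus the right side, for $J=(y_1,y_2]$ and $J'=(y_2,y_3]$. For $J=[0,y_2]$, repeat the calculation with the first row of $[P(y_i,I_j)]$ replaced by $(1,0,0)$. The determinant is then a minor of order two, so it is again nonnegative. This proves \eqref{tp2} for adjacent intervals.

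Now let an interval $J''$ fill the gap between $J$ and $J'$. If both measures vanish on $J''$, merge it with $J$. Otherwise, combine the inequalities for $(J,J'')$ and $(J'',J')$. These order the nonzero vectors $(n_x(\cdot),n_{x'}(\cdot))$ by slope, so \eqref{tp2} follows.

The lemma is clear unless $D$ takes both signs. In that case there is $q\in(0,\infty)$ with $D\ge0$ on $[0,q]$ and $D\le0$ on $(q,\infty)$. By \eqref{tp2}, $n_x\otimes n_{x'}\ge n_{x'}\otimes n_x$ as measures on $[0,q]\times(q,\infty)$. Hence
\[
n_x(D^+)\,n_{x'}(D^-)\ge n_{x'}(D^+)\,n_x(D^-).
\]
This is incompatible with $n_x(D)<0<n_{x'}(D)$. By continuity, there is no up-crossing starting at $x=0$ either.
\end{proof}

\subsection*{Proof that (i) implies (ii)}

Fix $T$ and $\nu$, and let $a$ be as in Lemma~\ref{lead}. Suppose that $\Gamma_j=[x_j^*,\infty)$ for $1\le j<k$. By Proposition~\ref{test}(b), we must show that $Qe_{k-1}\le\pi$ on $[x_k^*,\infty)$. On $[a,\infty)$ we have $Qe_{k-1}\le Q\pi\le\pi$. It remains to treat $[x_k^*,a)$, if this interval is nonempty. Write
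\[
h=\Lambda\psi^{(k)}=A(\pi-Qe_{k-1}).
\]

\emph{Step 1: if $0<z<a$ and $h(z)\ge0$, then $Qe_{k-1}(z)\le\pi(z)$.}
Put $\lambda=\pi(z)/F(z)$ and $d=-A(Qe_{k-1}-\lambda F)(z)$. For $0\le j<k$, define
\[
D_j=d+A(e_j-\lambda F),\qquad E_{j+1}=d+AQ(e_j-\lambda F)=d+A(Qe_j-\lambda F).
\]
Then $E_k(z)=0$ and $D_0(z)=h(z)\ge0$.

We have $dD_0=(\pi/F-\lambda)F^2\,dm$. By (U), $D_0$ is nonincreasing on $[0,z]$ and nondecreasing on $[z,a]$, so $D_0\ge0$ on $[0,a]$. If $D_0(x)<0$, then $x>a$ and $\pi/F<\lambda$ somewhere in $(a,x)$. Then $\pi/F<\lambda$ on all of $[x,\infty)$. Therefore
\begin{equation}\label{stay}
D_0(x)<0\quad\Longrightarrow\quad D_0<0\text{ on }[x,\infty).
\end{equation}
In particular $D_0$ has no up-crossing.

Suppose that $1\le j<k$ and that $D_{j-1}$ has no up-crossing. By Lemma~\ref{cross}, neither has $E_j$. Equation \eqref{foc} at level $j$ says that $D_0(x_j^*)=E_j(x_j^*)$. By \eqref{rec},
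\[
D_j=D_0\ \text{ on }[0,x_j^*],\qquad D_j=E_j\ \text{ on }[x_j^*,\infty).
\]
An up-crossing of $D_j$ at $x<x'$ would therefore need $x<x_j^*<x'$. But then \eqref{stay} gives $E_j(x_j^*)=D_0(x_j^*)<0<E_j(x')$, which is impossible. So $D_j$ has no up-crossing.

By induction $D_{k-1}$ has no up-crossing, and by Lemma~\ref{cross} neither has $E_k$. If $Qe_{k-1}(z)>\lambda F(z)$, then $E_k$ would increase strictly through its zero at $z$. Hence $Qe_{k-1}(z)\le\lambda F(z)=\pi(z)$.

\emph{Step 2: $h\ge0$ on $[x_k^*,a)$.}
We know that $h(x_k^*)=0$. Suppose that $h(z)<0$ for some $z\in(x_k^*,a)$. Since $x_k^*$ maximizes $\psi^{(k)}/F$, we have $\int_{x_k^*}^zh\,d\xi\ge0$. So $h(y)>0$ for some $y\in(x_k^*,z)$. Let $y'\in(y,z)$ be the first zero of $h$ after $y$. By Step~1, $h$ is nondecreasing on $[y,y']$, which is a contradiction.

The two steps give $Qe_{k-1}\le\pi$ on $[x_k^*,a)$. By induction on $k$, (ii) holds. Formula \eqref{value} and the remaining assertions follow from Proposition~\ref{test} and \eqref{flow}, since $R\pi^+$ is finite and nondecreasing.

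\subsection*{Proof that (iii) implies (i)}

Since (ii) plainly implies (iii), this is the last step. Let $T=T_n$ and $\nu=0$, so that $\pi=g$. We mostly suppress $n$ in the notation. Put $\rho=g/F$ and $\rho_n=\psi/(TF)$. Then $\rho_n\to\rho$ pointwise.

\emph{Step 1: the shape of $\rho$ to the right of a point $a$.}
For every $\varepsilon>0$ there is $C_\varepsilon$ with $g\le\varepsilon F+C_\varepsilon$. Hence $\rho_n\le\varepsilon+C_\varepsilon/F$ for all $n$. As $\rho$ is positive somewhere, the maximizers $x_1^*$ of $\rho_n$ stay bounded. Pass to a subsequence along which $x_1^*\to a\in[0,\infty)$.

Each $\rho_n$ is nonincreasing and $\xi$-concave on $[x_1^*,\infty)$, so $\rho$ has both properties on $(a,\infty)$. Since $\rho$ is negative near $0$ and positive later, $a>0$. By continuity, both properties hold on $[a,\infty)$.

It remains to prove that $\rho(x)\le\rho(y)$ for $0<x<y<a$. If $g(x)\le0$, then $\rho(x)\le g(x)/F(y)\le\rho(y)$. So assume that $g(x)>0$.

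\emph{Step 2: the thresholds pass the level $y$.}
By Proposition~\ref{test},
\[
\Delta_j:=v^{(j)}-v^{(j-1)}=R(e_{j-1}-e_j),\qquad \Delta_j\ge Ke_{j-1}.
\]
By \eqref{green}, $\Delta_j/F$ is nonincreasing, and it is constant on $(0,x_j^*]$. Put
\[
\underline e=g\one_{(0,y)}+g(0+)\one_{[y,\infty)},\qquad b_n=\frac{K\underline e(x)}{TF(x)} .
\]
Then $b_n\to\rho(x)>0$. Take $n$ so large that $b_n>0$ and $y<x_1^*<a+1$.

Whenever $x_{j-1}^*>y$, we have $e_{j-1}\ge\underline e$, and therefore
\begin{equation}\label{low}
\Delta_j(x)/F(x)\ge Tb_n .
\end{equation}
But $\sum_j\Delta_j(x)\le Rg^+(x)<\infty$, so \eqref{low} cannot hold for all $j$. Hence there is $j\ge1$ with $x_{j+1}^*\le y<x_j^*$. Inequality \eqref{low} holds for this $j$.

\emph{Step 3: comparison of marginal values.}
Define
\[
\eta_n=\inf_{z\in[y,a+1]}e^{-rT}\,\E_z\min\Big\{\frac{F(X_T)}{F(z)},\frac{G(X_T)}{G(z)}\Big\}.
\]
The coefficients of $X$ are locally bounded. So, as $T\downarrow0$, $X_T\to z$ in $\mathbb P_z$-probability, uniformly for $z$ in compact sets. Thus $\eta_n\to1$.

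Each $\Delta_i$ is the resolvent of a nonnegative function. The strong Markov property gives $\Delta_i(w)\ge\Delta_i(z)\,\E_we^{-rH_z}$ for all $w$ and $z$. By (D1),
\[
Q\Delta_i(z)\ge\eta_n\Delta_i(z),\qquad z\in[y,a+1].
\]
Since $y\in\Gamma_{j+1}$, \eqref{marg} gives $\psi(y)\ge Q\Delta_{j+1}(y)$. Since $x_j^*\in\Gamma_j\cap\Gamma_{j+1}$, we have $\Delta_{j+1}(x_j^*)=Q\Delta_j(x_j^*)$. Combining these facts with Step~2,
\[
T\rho_n(y)\ge\eta_n\frac{\Delta_{j+1}(y)}{F(y)}
\ge\eta_n\frac{\Delta_{j+1}(x_j^*)}{F(x_j^*)}
\ge\eta_n^2\frac{\Delta_j(x_j^*)}{F(x_j^*)}
=\eta_n^2\frac{\Delta_j(x)}{F(x)}
\ge\eta_n^2\,Tb_n .
\]
Divide by $T$ and let $n\to\infty$ to obtain $\rho(y)\ge\rho(x)$. By continuity $\rho$ is nondecreasing on $(0,a]$, so (U) holds. \hfill$\square$

\end{document}
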